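# Exact control of the mixed directional false discovery rate with dependent subregions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-stage directional Benjamini–Hochberg procedure of Clements, Sarkar, Zhao and Kim (2014) controls the mixed directional false discovery rate (mdFDR) when its subregions are independent. We remove the independence assumption for jointly normal statistics, provided that the smallest eigenvalue of the correlation matrix is bounded away from zero and the subregions have comparable sizes. The unmodified procedure keeps its nominal level, in finite samples and for every mean vector, if either the correlations between subregions satisfy a row-sum condition or the subregions are large enough. In particular, each of $N$ statistics may be correlated with $c\sqrt{\log(N/\alpha)}$ statistics outside its subregion. For subregions of fixed size this order is sharp, even with nonnegative correlations and one false null hypothesis. The result applies to every sufficiently large spatial field with summable correlations and a nugget.

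## 1. Introduction

Maps of vegetation change are made by testing for a trend at many thousands of pixels. Such a map can mislead by reporting a change where there is none, or by reporting a real change with the wrong sign. The mdFDR accounts for both kinds of error.

In their study of East African vegetation, Clements et al. (2014) grouped the pixels into square subregions and tested subregions, locations and seasons in turn. Their Theorem 3.1 states that this procedure controls the mdFDR if the subregions are independent. Adjacent subregions share a boundary, however, and pixels on its two sides are correlated. The authors examined dependence between subregions by simulation and left its theory open.

In this article we prove that the same procedure, with the same critical values, controls the mdFDR for dependent subregions. There is no inflation factor or remainder term, and the correlations may be unknown and of either sign. We also find the order of the number of correlated neighbors at which control is lost.

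Section 2 sets out the model. Section 3 reviews earlier work and states the main theorem. Section 4 shows its sharpness, Section 5 applies it to spatial fields, and Section 6 discusses its limits. The proofs are in the Appendix.

## 2. Model description and the statistical problem

Let $B_1,\dots,B_m$ be the sets of tests in the $m$ subregions. Put $n_i=|B_i|$ and $n=\min_i n_i$. In the vegetation study a test corresponds to a location and a season, so $n_i$ is four times the number of locations. We assume that
$$
T\sim N(\mu,\Sigma),\qquad \Sigma\succeq\lambda I,\qquad \max_i n_i\le bn,\qquad 0<\alpha\le 1/4, \tag{2.1}
$$
where $\Sigma=(\rho_{ad})$ is a correlation matrix, $0<\lambda\le1$ and $b\ge1$. Nothing else is assumed about correlations within a subregion.

The hypothesis $H_a:\mu_a=0$ has $p$-value $p(T_a)=2\bar\Phi(|T_a|)$, where $\bar\Phi=1-\Phi$. If it is rejected, the sign of $T_a$ is reported. The rejection is a Type I error if $\mu_a=0$ and a Type III error if $\mu_aT_a<0$. With $R$ the number of rejections,
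$$
\mathrm{mdFDR}=E\left(\frac{\text{number of Type I and Type III errors}}{\max\{R,1\}}\right).
$$
Let $\pi_{i1}$ be the proportion of false null hypotheses in $B_i$, and let $\pi_1=m^{-1}\sum_i\pi_{i1}$.

## 3. The three-stage procedure under dependence

### 3.1. Background in multiple testing

The method of Benjamini and Hochberg (1995), or BH, controls the false discovery rate (FDR) under independence. It also does so under positive regression dependence [Benjamini and Yekutieli (2001)], a property that correlated two-sided tests generally lack. Its directional version was justified under independence by Benjamini and Yekutieli (2005).

Independent blocks are treated by Guo and Sarkar (2020) and, with directional errors, by Clements et al. (2014) and Guo and Romano (2015). Fithian and Lei (2022) and Nguyen and Fithian (2025) obtain exact FDR control by changing the procedure, using a known dependence model and a known dependency graph, respectively.

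For unmodified two-sided Gaussian tests, some restriction on the correlations is necessary. Dobriban (2026) showed that BH can exceed its level, and Lei (2026) showed that no constant multiple of $\alpha$ is a general bound. Ghosh and Sarkar (2026) give covariance-specific bounds. For decaying correlations, Shang and Guo (2026) bound the FDR by a constant times $\alpha$ times a power of $\log(1/\alpha)$; see also Wei (2026). These bounds allow stronger dependence than ours, but do not give the level $\alpha$.

The closest exact result is that of Zhang (2026). It proves the two-sided Simes inequality for sufficiently many tests when each is correlated with a bounded or slowly growing number of others, and so concerns the global null only. Our theorem gives the nominal level for every mean vector, counts directional errors, and does not require any correlation to vanish.

### 3.2. Measuring dependence between subregions

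Put $L=\log(mn/\alpha)$ and $\omega_{ad}=\min\{|\rho_{ad}|,1/L\}$. Define
$$
\kappa=\max_i\max_{a\in B_i}\sum_{d\notin B_i}|\rho_{ad}|,\qquad
\kappa_L=\max_i\max_{a\in B_i}\sum_{d\notin B_i}\omega_{ad},\qquad
\varepsilon=(1+\kappa)\kappa_L .
$$
All three quantities vanish exactly when the subregions are independent. Because of the truncation at $1/L$, the index $\varepsilon$ can be small even when pixels are strongly correlated across a boundary.

### 3.3. The procedure and its mdFDR control

In the procedure of Clements et al. (2014), a test that meets the third-stage threshold automatically passes the first two stages. Its final decisions can therefore be written as follows.

**Procedure 1 (Three-stage directional BH).** Let $P_i=n_i\min_{a\in B_i}p(T_a)$. Let $S$ be the largest $s$ with $P_{(s)}\le s\alpha/m$, or $0$ if there is none. For $a\in B_i$, reject $H_a$ and report the sign of $T_a$ if $p(T_a)\le S\alpha/(mn_i)$.

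**Theorem 3.1.** *There is a constant $C=C(\lambda,b)$ such that, under (2.1) with $n\ge2$, Procedure 1 has the following properties for every $m$ and every $\mu$.*

*(a) If $C\sqrt\varepsilon\le1/2$, then*
$$
\mathrm{mdFDR}\le\alpha\left\{1-\left(\tfrac12-C\sqrt\varepsilon\right)\pi_1\right\}\le\alpha .
$$

*(b) If $\alpha n\ge C(1+\kappa)^{78}L^3$, then $\mathrm{mdFDR}\le\alpha$.*

The proof is in the Appendix.

At $\varepsilon=0$, part (a) is the bound $\alpha(1-\pi_1/2)$ of Clements et al. (2014). Since $\varepsilon\le\kappa(1+\kappa)$, one fixed small bound on $\kappa$ gives control for all $m$, $n$ and $\alpha$ at once. If each statistic is correlated with at most $k\ge 1$ statistics outside its subregion, then $\varepsilon\le2k^2/L$. Hence
$$
k\le c(\lambda,b)\sqrt{\log(mn/\alpha)}\quad\text{implies}\quad\mathrm{mdFDR}\le\alpha . \tag{3.1}
$$

When every $n_i=1$, Procedure 1 is the ordinary directional BH procedure. The proof shows that (a) then holds for every $\mu\ne0$, and holds with the bound $\alpha+\alpha^2/m$ at $\mu=0$.

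## 4. Sharpness

The rate in (3.1) cannot be improved.

**Theorem 4.1.** *For each $n\ge1$ there is a constant $A$ with the following property. Fix $\alpha\le1/4$, let every subregion contain $n$ tests, and put $k=\lceil A\sqrt L\rceil$. Choose tests $a_0,\dots,a_k$ in different subregions. Give each pair of them correlation $1/2$, and let all other correlations be zero. Let*
$$
\mu_{a_0}=-\tfrac32\,\bar\Phi^{-1}\{\alpha/(2mn)\},
$$
*and let all other means be zero. Then Procedure 1 has $\mathrm{mdFDR}\ge\mathrm{FDR}>\alpha$ for all sufficiently large $m$.*

Here $\lambda=1/2$, $b=1$ and $\varepsilon\to A^2/2$. Thus Theorem 3.1(a) becomes false if $\varepsilon$ is only required to be bounded.

The mechanism is the one found by Dobriban (2026): noise that pushes null statistics outward pulls a signal inward. Theorem 4.1 identifies how many correlated statistics this mechanism needs.

## 5. Results for spatial fields

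Suppose that test $a$ sits at $\mathbf s_a\in\mathbb Z^2$, with at most four tests per location.

**Corollary 5.1.** *Assume (2.1), $n\ge2$ and $|\rho_{ad}|\le\psi(\mathbf s_a-\mathbf s_d)$, where $\sum_{\mathbf s}\psi(\mathbf s)<\infty$. There is a number $N_0=N_0(\psi,\lambda,b)$ such that $\mathrm{mdFDR}\le\alpha$ whenever $mn/\alpha\ge N_0$, whatever the means and the shapes of the subregions.*

*Proof.* We have $\kappa\le4\sum\psi(\mathbf s)$ and $\kappa_L\le4\sum\min\{\psi(\mathbf s),1/L\}$. The second bound tends to zero as $L\to\infty$, by dominated convergence. Apply Theorem 3.1(a). ∎

The corollary covers the exponential, Gaussian and spherical models with any range, provided an independent nugget carries a positive fraction $\lambda$ of each variance.

Part (b) gives qualitative support to the practice of choosing the subregion size from the variogram. It shows that a size polynomial in $\kappa$, $L$ and $1/\alpha$ is enough. It also reaches some nonsummable correlations. For example, $\psi(\mathbf s)=O(\|\mathbf s\|^{-2})$ gives $\kappa=O(L)$, so at a fixed level subregions of polylogarithmic size suffice.

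## 6. Discussion and concluding remarks

The proof shows why the procedure tolerates dependence. A false null hypothesis can be wrongly signed in only one tail, so it uses only half of its share of $\alpha$. The Bonferroni combination within subregions leaves a further part of $\alpha$ unused. Under the conditions of Theorem 3.1, these savings cover the cost of the correlations.

We need joint normality and the restrictions in (2.1), which the independent case does not require. The constants have not been evaluated numerically, so the theorem does not certify the particular East African analysis. The exponents in (b) have not been optimized, and sharpness is claimed only for subregions of fixed size. The adaptive procedure of Clements et al. (2014) is not covered.

## Appendix: Proofs of Theorems 3.1 and 4.1

### A.1. Notation and a reduction

Positive constants $c,C$ depend only on $(\lambda,b)$ and may change between occurrences. Let $K$ be the number of false null hypotheses, and put
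$$
X=T-\mu,\qquad\theta_i=\frac{\alpha}{mn_i},\qquad\theta=\frac{\alpha}{mn},\qquad q=1+\frac\kappa\lambda,\qquad\ell(r)=1+\log r .
$$
Then $L>1$, $\sum_in_i\theta_i=\alpha$ and $\alpha\pi_1\ge\theta K/b$.

For $u>0$ let $z_i(u)=\bar\Phi^{-1}(\theta_i\min\{u,m\}/2)$. This exceeds $1$, and $z_i(1)^2$ is comparable to $L$. The inequality $z\bar\Phi(z)\le\phi(z)$ gives, for $0<u\le v$ and $r\ge1$,
$$
z_i(u)^2-z_i(v)^2\le2\log\frac vu,\qquad
z_i(u)-z_i(v)\le\frac{\log(v/u)}{z_i(v)},\qquad
c\sqrt{\frac L{\ell(r)}}\le z_i(r)\le C\sqrt L. \tag{A.1}
$$

Let $Q_i=mP_i/\alpha$ if $P_i\le\alpha$, and $Q_i=\infty$ otherwise. Thus $Q_i\le u$ if and only if $\max_{a\in B_i}|T_a|\ge z_i(u)$. Define
$$
S_i=\max\{r\in\mathbb N:1+\#\{l\ne i:Q_l\le r\}\ge r\}.
$$
This variable depends only on the tests outside $B_i$. By the usual leave-one-out identity [Guo and Sarkar (2020), Clements et al. (2014)], a test $a\in B_i$ is rejected if and only if $|T_a|\ge z_i(S_i)$, and in that case $S=S_i$.

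Let $W_i$ count the pairs $(a,\sigma)\in B_i\times\{-1,1\}$ with $\sigma\mu_a\le0$ and $\sigma X_a\ge z_i(S_i)$. If $v\ge1$ errors occur in $B_i$, then $v\le W_i$ and $R\ge S_i-1+v$. Since $S_i-1+W_i\le S_iW_i$,
$$
\frac vR\le\frac{W_i}{S_i-1+W_i}\le\frac{W_i}{S_i}-\frac{(W_i-1)_+}{S_i^2}.
$$
The right side is also nonnegative when $v=0$.

Summation by parts, as in Benjamini and Yekutieli (2001), gives
$$
E\,\frac{I\{\sigma X_a\ge z_i(S_i)\}}{S_i}=\frac{\theta_i}2(1+D_{a\sigma}),
$$
where
$$
D_{a\sigma}=\sum_{s<m}\Big[\Pr\{S_i\le s\mid\sigma X_a\ge z_i(s)\}-\Pr\{S_i\le s\mid\sigma X_a\ge z_i(s+1)\}\Big].
$$
Therefore
$$
\mathrm{mdFDR}\le\alpha(1-\pi_1/2)+\mathcal E-\mathcal B, \tag{A.2}
$$
with
$$
\mathcal E=\sum_i\frac{\theta_i}2\sum_{a\in B_i}\ \sum_{\sigma:\,\sigma\mu_a\le0}D_{a\sigma},\qquad
\mathcal B=\sum_iE\,\frac{(W_i-1)_+}{S_i^2}.
$$
We bound the cost of dependence $\mathcal E$ from above and the Bonferroni saving $\mathcal B$ from below.

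We shall repeatedly use the independence of Gaussian regression residuals in the following form.

**(R)** For a set $\Gamma$ of tests, the law of $X$ given $X_\Gamma=x$ equals the law of $X+\Sigma_{\cdot\Gamma}\Sigma_{\Gamma\Gamma}^{-1}(x-X_\Gamma)$ given any event of positive probability determined by $X_\Gamma$.

### A.2. Two estimates for the number of rejected subregions

For $l\ne i$, let $N(u)=\#\{k\ne i,l:Q_k\le u\}$ and
$$
S^-=\max\{r\in\mathbb N:N(r)+1\ge r\},\qquad S^+=\max\{r\in\mathbb N:N(r)+2\ge r\}.
$$
We suppress the dependence on $(i,l)$. Then $S_i=S^+$ if $Q_l\le S^+$, and $S_i=S^-$ otherwise.

The first lemma says that one subregion rarely causes a large jump. Put $u_j=j^4$ and $I_j=(u_j,u_{j+1}]$.

**Lemma A.1.** *If the $T_d$, $d\notin B_i\cup B_l$, are independent normal variables with variance $\lambda$ and arbitrary means, then for $j\ge1$,*
$$
\Pr(S^+\in I_j,\ S^-\le u_{j-1})\le Cj^{-2}.
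$$

*Proof.* Write $\Pr(Q_k>u)=e^{-\Lambda_k(u)}$. We first show that
$$
\Lambda_k(v)\le(v/u)^C\Lambda_k(u)\qquad(0<u\le v). \tag{A.3}
$$
Let $F(z)=\Phi(z-\nu)-\Phi(-z-\nu)$, where $\nu\ge0$ and $z\ge1$, and put $y=z-\nu$. Then $F'(z)\le2\phi(y)$ and $\Phi(y)/3\le F(z)\le\Phi(y)$. The lower bound follows from $\Phi(0)-\Phi(-1)>1/3$ if $y\ge0$, and from $\Phi(y-2)/\Phi(y)\le\Phi(-2)/\Phi(0)$ if $y<0$. Hence
$$
-\frac d{dz}\log\{-\log F(z)\}\le\frac{6\phi(y)}{\Phi(y)\{-\log\Phi(y)\}}\le C(1+y_+)\le Cz .
$$
Integrate from $z_k(v)/\sqrt\lambda$ to $z_k(u)/\sqrt\lambda$ and use (A.1). This proves the inequality in (A.3) for the contribution of each test to $\Lambda_k$, and so for their sum.

We may assume that $j$ exceeds a large constant. We have $N(S^+)=S^+-2$, and $N(v)\le v-2$ for all integers $v>S^-$. The event in the lemma therefore implies each of the following:

1. $N(u_j)\le j^4$;
2. $N(u_{j+1})-N(u_{j-1})\ge u_j-u_{j-1}\ge j^3$;
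3. $\max_{v\in I_j\cap\mathbb N}\{N(v)-v\}=-2$.

Let $M_1$ and $M_2$ be the means of the left sides of 1 and 2. Both left sides are sums of independent indicators. If $M_1>2j^4$ or $M_2<j^3/2$, Chebyshev's inequality finishes the proof.

Otherwise put $x_k=\Lambda_k(u_{j-1})$. By (A.3), $\Lambda_k(u_{j+1})\le(1+C/j)x_k\le3x_k/2$. Thus
$$
M_2\le\frac Cj\sum_kx_ke^{-x_k},\qquad
v_k:=\Pr(Q_k\le u_j)\Pr(Q_k>u_{j+1})\ge(1-e^{-x_k})e^{-3x_k/2}.
$$
Since $x^2e^{-2x}\le C(1-e^{-x})^2e^{-3x/2}$, the Cauchy–Schwarz inequality gives $M_2^2\le Cj^{-2}M_1\sum_k v_k$. Hence $\sum_k v_k\ge cj^4$.

We now use the coin decomposition behind the Kolmogorov–Rogozin inequality [Rogozin (1961)]. Generate each $Q_k$ from a mixture in which, with probability $2v_k$, a fair coin decides between $Q_k\le u_j$ and $Q_k>u_{j+1}$. Condition on which variables use a coin, say $J$ of them, and on the values of the others.

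The maximum in 3 is then a constant plus a Binomial$(J,1/2)$ variable, whose atoms are at most $C(1+J)^{-1/2}$. Since $EJ\ge cj^4$ and $\operatorname{Var}J\le EJ$, event 3 has probability at most $Cj^{-2}$. ∎

**Lemma A.2.** *Let $\delta_d\ge0$ and $x\ge0$ be constants with $\sum_d\delta_d\le\kappa x$, and let $r\ge\max\{1,8K\}$. Let $\tilde N$ count the subregions $B_l$ containing a test $d$ with $|T_d|+\delta_d\ge z_l(r)$. Then*
$$
\Pr(\tilde N\ge r-2)\le C\exp\left\{-\frac r{4q}+Cx\sqrt{\ell(r)/L}\right\}.
$$

*Proof.* For $z\ge1$ and $\delta\ge0$ we have $\bar\Phi(z-\delta)\le\bar\Phi(z)+C\delta/z$, as is seen by treating $\delta\le z/2$ and $\delta>z/2$ separately. Hence
$$
E\tilde N\le K+\alpha r+C\kappa x\sqrt{\ell(r)/L}.
$$

Let $\Sigma_0$ be the block diagonal part of $\Sigma$. Since $\|\Sigma-\Sigma_0\|\le\kappa$ and $\Sigma_0\succeq\lambda I$, we have $\Sigma\preceq q\Sigma_0$. Under this condition, Theorem 1 of Chen, Dafnis and Paouris (2015) states that
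$$
E\prod_lf_l(X_{B_l})\le\prod_l\{Ef_l(X_{B_l})^q\}^{1/q}
$$
for nonnegative measurable $f_l$. It follows that $Ee^{\tilde N/q}\le\exp\{(e-1)E\tilde N/q\}$. Apply Markov's inequality, noting that $(e-1)(K+\alpha r)\le3r/4$. ∎

### A.3. The cost of dependence

Put $\eta_{ad}=|\rho_{ad}|/\sqrt L+\omega_{ad}$, $\ \eta=\kappa/\sqrt L+\kappa_L$ and $\gamma=1+\sqrt{\kappa/L}$.

**Lemma A.3.** *For every $M\in\{1,2,4,\dots\}$,*
$$
\mathcal E\le C\theta\Big[\eta\gamma KM^{-1/5}+\eta q^2L(M^3-1)+\alpha\gamma\kappa_L(K^{4/5}+q)+\alpha\eta\Big].
$$

*Proof. Step 1: conditioning.* Write $X=G+\sqrt\lambda\,\xi$, where $G\sim N(0,\Sigma-\lambda I)$ and $\xi\sim N(0,I)$ are independent. This standard decomposition is also used for BH by Sun (2026). Let $\nu=\mu+G$, let $U$ be an independent uniform variable on $(0,1)$, and let $H=1+\max_iz_i(U)$.

For standard normal $Z$ and $z\ge0$, the law of $Z-z$ given $Z\ge z$ is stochastically smaller than that of $|Z|$. Consequently
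$$
EH^2\le CL,\qquad E(e^{\tau Z}\mid Z\ge z)\le2e^{\tau z+\tau^2/2}\quad(\tau\ge0). \tag{A.4}
$$

Fix $a\in B_i$ and $\sigma$, and set $Y=\sigma X_a$ and $h_s=z_i(Us)-Y$. Let $\mathbb P_h$ be the law under which the $T_d$, $d\notin B_i$, are independent $N(\nu_d+\sigma\rho_{ad}h,\lambda)$. For $s\le m$, the variable $z_i(Us)$ has the law of $Y$ given $Y\ge z_i(s)$. So (R) gives
$$
D_{a\sigma}=E(\Delta\mid-1\le Y\le0),\qquad
\Delta=\sum_{s<m}\{\mathbb P_{h_s}(S_i\le s)-\mathbb P_{h_{s+1}}(S_i\le s)\}.
$$
We work on the event $-1\le Y\le0$, which has probability above $1/3$. Our bounds on $\Delta$ will be nonnegative functions of $(G,U)$, so removing the conditioning costs a factor of at most $3$. On this event,
$$
z_i(s)\le h_s\le H,\qquad 0\le h_s-h_t\le C\log(t/s)\sqrt{\ell(t)/L}\quad(s\le t). \tag{A.5}
$$

*Step 2: differentiation.* For $d\in B_l$ with $l\ne i$, let $p_d^h(r)=\mathbb P_h\{|T_d|\ge z_l(r)\}$. Write $p_d=p_d^0$, which does not depend on $(a,\sigma)$, and
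$$
\Pi_d^h(r)=\prod_{d'\in B_l\setminus\{d\}}\{1-p_{d'}^h(r)\}.
$$
For each $l\ne i$,
$$
\mathbb P_h(S_i\le s)=\mathbb P_h(S^+\le s)+\sum_{r>s}\mathbb P_h(Q_l>r)\,\mathbb P_h(S^+=r,\ S^-\le s).
$$
Differentiating the law of one subregion at a time, in the manner of Russo (1981), we get
$$
\partial_h\mathbb P_h(S_i\le s)=\sum_{l\ne i}\sum_{d\in B_l}\sum_{r>s}\{-\partial_hp_d^h(r)\}\,\Pi_d^h(r)\,\mathbb P_h(S^+=r,\ S^-\le s).
$$

We claim that, for $h\ge z_i(r)$,
$$
-\partial_hp_d^h(r)\le C\sqrt{L\ell(r)}\;g_{ad}(r),\qquad
g_{ad}(r)=\frac{|\rho_{ad}|}{\sqrt L}I\{|\nu_d|\ge z_l(r)-1\}+\omega_{ad}\,p_d(r).
$$
Write $\rho=|\rho_{ad}|$ and $z=z_l(r)$. One of the two tails in $p_d^h$ increases with $h$. The other has the form $\bar\Phi\{(z\pm\nu_d+\rho h)/\sqrt\lambda\}$. Its rate of decrease is at most $C\rho$, which proves the claim if $|\nu_d|\ge z-1$.

Otherwise $y=(z-|\nu_d|)/\sqrt\lambda$ lies in $[1,z/\sqrt\lambda]$, and $\phi(y)\le2y\bar\Phi(y)\le2yp_d(r)$. The rate of decrease is then at most
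$$
C\rho\,\phi(y)e^{-\rho hy}\le Cp_d(r)\min\{\rho z,1/h\}.
$$
The claim follows from (A.1).

The function $g_{ad}$ is nondecreasing, and
$$
g_{ad}(r)\le C\eta_{ad}\,p_d(r);\qquad Eg_{ad}(r)\le C\omega_{ad}\,\theta r\sqrt{\ell(r)}\quad\text{if }\mu_d=0. \tag{A.6}
$$
The first bound holds because $|\nu_d|\ge z-1$ implies $p_d(r)\ge\bar\Phi(1/\sqrt\lambda)$. The second uses $|\rho_{ad}|/L\le\omega_{ad}$, the bound $Ep_d(r)\le r\theta$, and $\Pr(|G_d|\ge z-1)\le C\bar\Phi(z)/z$. The last inequality holds because $\operatorname{Var}G_d=1-\lambda$.

By the mean value theorem and (A.5), there are points $h_s^*\in[h_{s+1},h_s]$ such that
$$
\Delta\le C\sum_{d\notin B_i}\sum_{r\ge2}\ell(r)\,g_{ad}(r)\sum_{s<r}\frac1s\,\Pi_d^{h_s^*}(r)\,\mathbb P_{h_s^*}(S^+=r,\ S^-\le s). \tag{A.7}
$$
For $s\ge m$ we take $h_s^*=h_s$.

*Step 3: a dyadic range.* Fix $d$ and $t\in\{1,2,4,\dots\}$. We show that the terms of (A.7) with $t<r\le2t$ sum to at most
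$$
C\gamma\,t^{-1/4}\ell(t)^2g_{ad}(2t). \tag{A.8}
$$
At most $Ct^{1/4}$ intervals $I_j$ meet $(t,2t]$, and their indices $j$ are comparable to $t^{1/4}$. Summing over these $j$, Lemma A.1 gives
$$
\sum_j\sum_{s\le u_{j-1}}\frac1s\,\mathbb P_{h_s^*}(S^+\in I_j,\ S^-\le s)\le C\ell(t)t^{-1/4}.
$$

The remaining values of $s$ satisfy $u_{j-1}<s<u_{j+1}$, and their reciprocals sum to at most $C/j$. Among the laws $\mathbb P_{h_s^*}$ for these $s$, let $\mathbb P^{(j)}$ maximize the probability that $S^+\in I_j$.

The total variation distance between $\mathbb P_h$ and $\mathbb P_{h'}$ is at most
$$
C|h-h'|\Big(\sum_{d'\notin B_i}\rho_{ad'}^2\Big)^{1/2}\le C\sqrt\kappa\,|h-h'|.
$$
By (A.5), the distance between $\mathbb P^{(j)}$ and $\mathbb P^{(j+1)}$ is therefore at most $Cj^{-1}\sqrt{\kappa\ell(t)/L}$. Telescoping the distribution functions of $S^+$ gives
$$
\sum_j\mathbb P^{(j)}(S^+\in I_j)\le1+C\sqrt{\kappa\ell(t)/L}.
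$$
These bounds, together with $\Pi_d^h\le1$, prove (A.8).

*Step 4: tests $d$ with $\mu_d\ne0$.* By (A.6) and (A.8), the terms with $r>M$ sum to at most $C\gamma\eta_{ad}M^{-1/5}$. Sum over $a$, using the symmetry of $\Sigma$, and then over the $K$ tests $d$. Their contribution to $\mathcal E$ is at most $C\theta\eta\gamma KM^{-1/5}$.

For $2\le r\le M$, put
$$
y_l=\sum_{d\in B_l}p_d(r),\qquad y=\sum_l\min\{y_l,1\},\qquad w=2+\kappa H/\sqrt\lambda .
$$
For $0\le h\le H$ we have $\sum_{d\notin B_i}|p_d^h(r)-p_d(r)|\le w-2$. Thus $\Pi_d^h(r)\le e^{w-y_l}$, and the mean of $N(r)$ under $\mathbb P_h$ is at least $(y-w)/2$. Markov's inequality applied to $e^{-N(r)}$ gives
$$
\mathbb P_h(S^+=r)\le\mathbb P_h\{N(r)\le r\}\le e^{r+(w-y)/4}.
$$
These bounds do not involve $(a,\sigma,h)$. Moreover,
$$
\sum_ly_l\min\{1,e^{w-y_l}\}\le wy,\qquad y\min\{1,e^{r+(w-y)/4}\}\le4r+w .
$$
Use (A.6) and sum first over $a$, then over $d$. By (A.4), the terms with $r\le M$ contribute at most
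$$
C\theta\eta\sum_{r=2}^M\ell(r)^2E\{w(4r+w)\}\le C\theta\eta q^2L(M^3-1).
$$

*Step 5: tests $d$ with $\mu_d=0$.* Let $r_0$ be the least power of two that is at least $\max\{8K,q^{5/4}\}$. By (A.6) and (A.8), the terms with $r\le r_0$ contribute at most
$$
C\alpha\theta\gamma\kappa_L\sum_{t<r_0,\ t\text{ dyadic}}t^{3/4}\ell(t)^{5/2}
\le C\alpha\theta\gamma\kappa_L\,r_0^{4/5}
\le C\alpha\theta\gamma\kappa_L(K^{4/5}+q).
$$

Now let $r>r_0$ and $d\in B_l$. By conditional independence, $p_d(r)\sup_{0\le h\le H}\mathbb P_h(S^+=r)$ is at most the probability, given $(G,U)$, that both of the following occur:

- $|X_d|\ge z_l(r)$;
- at least $r-2$ subregions $B_k$ with $k\ne i,l$ contain a test $d'$ with $|T_{d'}|+|\rho_{ad'}|H\ge z_k(r)$.

Average over $G$, and condition instead on $U$ and $X_d=x$. Apply (R) with the event $|X_d|\le1$. Then apply Lemma A.2 with $\delta_{d'}=|\rho_{ad'}|H+|\rho_{dd'}|(|x|+1)$ outside $B_i\cup B_l$, and $\delta_{d'}=0$ inside. The second event has conditional probability at most
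$$
C\exp\{-r/(4q)+C(H+|x|+1)\sqrt{\ell(r)/L}\}.
$$
Integrating over $U$ and over $|x|\ge z_l(r)$ by means of (A.4), we obtain
$$
E\Big\{p_d(r)\sup_{0\le h\le H}\mathbb P_h(S^+=r)\Big\}\le C\theta r^Ce^{-r/(4q)}.
$$
Since $r/q\ge r^{1/5}$ for $r>r_0$, the sum of $\ell(r)^2r^Ce^{-r/(4q)}$ over these $r$ is bounded. By (A.6), the terms with $r>r_0$ contribute at most $C\alpha\theta\eta$. Adding the four contributions proves the lemma. ∎

### A.4. The Bonferroni saving

**Lemma A.4.** *(i) If $K=0$, $n\ge2$ and $\kappa\le\sqrt L$, then $\mathcal B\ge c\alpha\theta$.*

*(ii) If $n\ge4$ and $K\le n/2$, then $\mathcal B\ge c\alpha n\theta/(K+qL)^2$.*

*Proof.* (i) Choose at least $n_i/3$ disjoint pairs in $B_i$. Then $(W_i-1)_+$ is at least the number of pairs in which both absolute values reach $z_i(S_i)$. Since $\sum_in_i\theta_i^2\ge\alpha\theta/b$, it suffices to show that each pair $\Gamma=\{a,a'\}$ satisfies
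$$
E\big[S_i^{-2}I\{\min(|X_a|,|X_{a'}|)\ge z_i(S_i)\}\big]\ge c\theta_i^2. \tag{A.9}
$$
Changing one sign if necessary, assume that $\rho_{aa'}\ge0$.

Let $x_0=(z_i(1),z_i(1))$. Apply (R) with the event $\|X_\Gamma\|\le2$, which has probability at least $1/2$. On this event the shift of a coordinate $d\notin B_i$ is at most $C\sqrt L(|\rho_{ad}|+|\rho_{a'd}|)$. By Lemma A.2, for $r\ge q^2$,
$$
\Pr(S_i=r\mid X_\Gamma=x_0)\le C\exp\{-\sqrt r/4+C\sqrt{\ell(r)}\}.
$$
Hence $\Pr(S_i\le r_1\mid X_\Gamma=x_0)\ge1/2$, where $r_1=\min\{m,\lceil C_0q^2\rceil\}$ and $C_0$ is a large constant. Since $r_1\le CL$, (A.1) shows that the interval $J=[z_i(r_1),z_i(1/2)]$ has length at most $C$.

Let $\Omega=\Sigma^{-1}$. The conditional density of $X_{\Gamma^c}$ given $X_\Gamma=x$, divided by that given $X_\Gamma=x_0$, equals
$$
\exp\{(x-x_0)'\zeta-\tfrac12(x-x_0)'\Psi(x-x_0)\}.
$$
Under the law given $x_0$, the vector $\zeta$ is centered normal with covariance
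$$
\Psi=\Omega_{\Gamma\Gamma^c}\Omega_{\Gamma^c\Gamma^c}^{-1}\Omega_{\Gamma^c\Gamma}\preceq\Omega_{\Gamma\Gamma}\preceq I/\lambda .
$$
The event $\|\zeta\|^2\le8/\lambda$ thus has probability at least $3/4$. On it, the density ratio is at least $c$ for all $x\in J^2$. Therefore
$$
\sum_{r\le r_1}\inf_{x\in J^2}\Pr(S_i=r\mid X_\Gamma=x)\ge c .
$$

For $r\le r_1$ let $J_r=[z_i(r),z_i(r/2)]\subset J$. A nonnegatively correlated standard normal pair is conditionally i.i.d. given a common factor. Jensen's inequality then gives $\Pr(X_\Gamma\in J_r^2)\ge(r\theta_i/4)^2$. Summing $r^{-2}\Pr(S_i=r,\ X_\Gamma\in J_r^2)$ over $r\le r_1$ proves (A.9).

(ii) The subregion $B_i$ has $n_i'\ge n_i/2\ge2$ true nulls. Let $W_i'\le W_i$ count those with $|X_a|\ge z_i(1)$. Šidák's (1967) inequality states that $\Pr(|X_a|\le t_a\text{ for all }a)\ge\prod_a\Pr(|X_a|\le t_a)$ for any centered normal vector. It gives
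$$
E(W_i'-1)_+=n_i'\theta_i-1+\Pr(W_i'=0)\ge n_i'\theta_i-1+(1-\theta_i)^{n_i'}\ge c(\alpha/m)^2 .
$$

Let $r_2=8K+\lceil C_0qL\rceil$. Lemma A.2 with zero shifts gives $n_i\Pr(S_i>r_2)\le Cn_iq\,\theta^{C_0/4}$. We have $n_i\le C/\theta$, $q\le C/\theta$ and $\theta\le\alpha/m\le1/4$. For a large constant $C_0$, this tail term is therefore at most half of the preceding lower bound. Hence
$$
\mathcal B\ge r_2^{-2}\sum_i\big\{E(W_i'-1)_+-n_i\Pr(S_i>r_2)\big\}\ge\frac{c\alpha^2}{mr_2^2}=\frac{c\alpha n\theta}{r_2^2}.\qquad∎
$$

### A.5. Proof of Theorem 3.1

(a) We may assume that $\varepsilon\le1$. Since $\kappa_L\ge\kappa/L$, we have $\kappa^2\le\varepsilon L$. Thus $\eta\le2\sqrt\varepsilon$, $\gamma\le2$ and $q\kappa_L\le\varepsilon/\lambda$. Lemma A.3 with $M=1$ gives
$$
\mathcal E\le C\sqrt\varepsilon\,\theta(K+\alpha).
$$
If $K\ge1$, this is at most $C\sqrt\varepsilon\,\alpha\pi_1$, and (A.2) gives the result. If $K=0$, Lemma A.4(i) shows that $\mathcal E\le\mathcal B$ once $\varepsilon$ is below a constant.

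Only this last step needs $n\ge2$. When $K=0$ and every $n_i=1$, we still have $\mathcal E\le\alpha\theta=\alpha^2/m$.

(b) We have $\eta\le2q$, $\kappa_L\le q$ and $\gamma\le2\sqrt q$. Choose $M\le Cq^{15/2}$ so large that the first term in Lemma A.3 is at most $\theta K/(8b)$. By Young's inequality, the term containing $K^{4/5}$ is at most $\theta K/(8b)+C\theta q^{15/2}$. Then (A.2) gives, for a constant $C_1$,
$$
\mathrm{mdFDR}\le\alpha-\frac{\theta K}{4b}+C_1\theta q^{26}L-\mathcal B .
$$
This is at most $\alpha$ if $K\ge4bC_1q^{26}L$. Otherwise the hypothesis of (b), with a large enough constant, implies $n\ge4$ and $K\le n/2$. Lemma A.4(ii) then yields
$$
\mathcal B\ge\frac{c\alpha n\theta}{q^{52}L^2}\ge C_1\theta q^{26}L .\qquad∎
$$

### A.6. Proof of Theorem 4.1

Write $z$ for the common function $z_i$. We let $m\to\infty$ with $n,\alpha,A$ fixed. In this proof, $c$ and $C$ are absolute constants.

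Call a test *free* if it is not among $a_0,\dots,a_k$. Let $N^*(u)$ count the free tests with $|T_a|\ge z(u)$. This count is binomial with mean at most $\alpha u\le u/4$, so $\Pr\{N^*(u)\ge u/2\}\le e^{-cu}$.

If $S=u\ge2$, then either $N^*(u)\ge u/2$, or $u\le2k+2$ and one of $|T_{a_1}|,\dots,|T_{a_k}|$ reaches $z(u)$. Hence $ES\le C+Ck^4\theta\le C$ for large $m$. In the same way, $\Pr(S_i>L^2)\le Ce^{-cL^2}$.

*Replacing $R$ by $S$.* Let $V$ count Type I errors, and interpret $0/0$ as $0$. Then $V/S-V/R\le(R-S)/S$. Also, $R-S$ is at most the number of pairs of rejected tests that share a subregion.

Every pair within a subregion contains a free test. Integrating that test out shows that the pair contributes $\theta\Pr(\text{the other test is rejected})$ to the resulting bound on $E\{(R-S)/S\}$. The total is at most $n\theta ER\le n^2\theta ES$. Thus
$$
\mathrm{FDR}\ge\sum_{a\ne a_0}e_a-Cn^2\theta,\qquad e_a=E\,\frac{I\{|T_a|\ge z(S_i)\}}{S_i}\quad(a\in B_i). \tag{A.10}
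$$
For a free test, $e_a=\theta$. We next show that $e_{a_j}\ge\theta(1+c/\sqrt L)$ for $j\ge1$. By symmetry, take $j=1$.

*Removing the other correlated nulls.* Let $S'$ be the value of $S_i$ after $T_{a_2},\dots,T_{a_k}$ are replaced by zero. Substituting $S'$ for $S_i$ changes the integrand of $e_{a_1}$ only if $S_i>L^2$, or if $|T_{a_1}|$ and some $|T_{a_j}|$ with $j\ge2$ both reach $z(L^2)$. Since $\operatorname{Var}(T_{a_1}\pm T_{a_j})\le3$, the resulting error is at most
$$
Ce^{-cL^2}+4k\bar\Phi\{2z(L^2)/\sqrt3\}=\theta^{4/3+o(1)}.
$$

*The effect of the signal.* Condition on the free tests. Let $s^-\le s^+$ be the values of $S'$ when $|T_{a_0}|$ is set to $0$ and to $\infty$. Then $S'=s^+$ if $|T_{a_0}|\ge z(s^+)$, and $S'=s^-$ otherwise.

Put $f(x)=\Pr\{|T_{a_0}|\ge z(s^+)\mid|T_{a_1}|=x\}$. With $U$ uniform, the conditional mean of $I\{|T_{a_1}|\ge z(S')\}/S'$ equals
$$
\theta\Big[1+E_U\big\{f(z(Us^+))-f(z(Us^-))\big\}\Big]. \tag{A.11}
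$$
Given $T_{a_1}=\pm x$, the variable $T_{a_0}$ is $N(-\tfrac32z(1)\pm\tfrac x2,\tfrac34)$. Hence, for $0\le x\le2z(1)$, the function $f$ is within $\bar\Phi\{z(1)/2\}=o(1/L)$ of
$$
f_0(x)=\frac12+\frac12\Phi\left\{\frac{3z(1)-2z(s^+)-x}{\sqrt3}\right\}.
$$
Also $\Pr\{z(U)>2z(1)\}=o(1/L)$. We may therefore replace $f$ by $f_0$ in (A.11), at a cost of $o(\theta/L)$ uniformly in $s^\pm$.

Both $f_0$ and $z$ are nonincreasing, so the difference inside $E_U$ is now nonnegative. If $(s^-,s^+)=(1,2)$ and $U\in[1/2,1]$, both arguments of $\Phi$ tend to zero uniformly, while $z(U)-z(2U)\ge c/\sqrt L$. The difference is then at least $c/\sqrt L$.

Finally, $(s^-,s^+)=(1,2)$ whenever $N^*(u)<u/3$ for $u=1,\dots,m$. The sequence $N^*(u)/u$ is a reverse martingale [Storey, Taylor and Siegmund (2004)] with mean at most $\alpha$. By the maximal inequality, this event has probability at least $1-3\alpha\ge1/4$. Hence $e_{a_1}\ge\theta(1+c/\sqrt L)$ for large $m$.

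Since $mn\theta=\alpha$, (A.10) now gives
$$
\mathrm{FDR}\ge\alpha+\theta(cA-1-Cn^2).
$$
This exceeds $\alpha$ when $A$ is a sufficiently large multiple of $n^2$. ∎
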